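# Counting Unequal Pairs: A Short Proof of the Loss Entropy PAC Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Gong, Chen, Yu and Li (2024) bound the generalization gap, with high probability, by entropies of the losses. Their proofs combine typical subsets, concentration inequalities and union bounds. We give short, self-contained proofs of all six of their main theorems, under the same hypotheses and with smaller constants. The three supersample theorems turn out to need no concentration inequality. A pair with unequal losses is equally likely to appear in either order, so it contributes one bit of entropy, while a pair with equal losses contributes nothing to the gap. The square-root bound then follows from Cauchy–Schwarz, and the fast-rate bound from estimating each nonzero difference by the largest loss. This argument also removes the weighted training risk from the fast-rate bounds. An example shows that its two leading constants are optimal.

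## 1 Introduction

Information-theoretic generalization bounds compare the gap between test and training risks with the information that a learner retains about its data (Xu & Raginsky, 2017). In the supersample framework of Steinke & Zakynthinou (2020), this information can be measured on the losses (Hellström & Durisi, 2022) or on their differences (Wang & Mao, 2023). Dong et al. (2024) obtained high-probability bounds of this kind in which the only information measure is a loss entropy.

Their proofs construct a typical subset of loss values, estimate its size and probability, and take a union bound of concentration estimates over its elements. The fast-rate bounds also require a reduction to shifted Rademacher sums and a choice of weights that controls an exponential moment. We know of no published simplification. Known change-of-measure inequalities (Esposito et al., 2021; Liu et al., 2026) can replace the typical subsets, but they take the concentration estimates as input.

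We show that the supersample bounds follow from a count instead. Our contributions are the following.

- We prove that the loss entropy controls the number of pairs with unequal losses (Lemma 3). The square-root and fast-rate bounds (Theorems 4–6) are then elementary inequalities for finite sums. No typical subset, exponential moment of the gap, or choice of weights is involved.
- We obtain stronger conclusions from the same argument. It bounds the mean *absolute* loss difference, drops the weighted training risk, and reduces the fast-rate coefficient by a factor greater than two.
- We derive the remaining results (Theorems 1–3) in a few lines each. The tools for these three are classical, and we include their proofs.

## 2 Preliminaries

We work in the setting of Dong et al. (2024). Samples are i.i.d. from a distribution $\mu$ on $\mathcal Z=\mathcal X\times\mathcal Y$. The loss $\ell(w,z)$ is nonnegative, and each loss variable takes finitely many values. A learning algorithm computes a hypothesis $W$ from its training set and an independent random seed. It need not be symmetric in its inputs.

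Logarithms are natural. We fix $\delta\in(0,1)$, since the statements are empty for $\delta\ge1$. Shannon entropy is denoted by $H$. For a random variable $R$ with mass function $p$ and for $\lambda\in(0,1)$, the Rényi entropy and its confidence-adjusted version are

$$
H_{1-\lambda}(R)=\frac1\lambda\log\sum_r p(r)^{1-\lambda},
\qquad
h_{\lambda,\delta}(R)=H_{1-\lambda}(R)+\frac1\lambda\log\frac1\delta .
$$

**Generalization Error**

For a fixed hypothesis $w$ and $S=(Z_1,\dots,Z_n)$, let $L^w=\ell(w,Z)$ with $Z\sim\mu$, and put

$$
\Delta(w,S)=\mathbb E L^w-\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad
b^w=\sup_z\ell(w,z),\qquad B^{w,S}=\max_i\ell(w,Z_i).
$$

**Leave-One-Out Setting**

Draw $\tilde S_l=(Z_1,\dots,Z_{n+1})$ and an independent uniform index $U$, and train $W$ on all samples except $Z_U$. The loss vector is $R^W=(\ell(W,Z_i))_{i\le n+1}$. The validation error is $\Delta(W,\tilde S_l,U)=g(R^W,U)$, where

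$$
g(r,u)=r_u-\frac1n\sum_{i\ne u}r_i=\frac{n+1}{n}(r_u-\bar r)
$$

and $\bar r$ is the average of the coordinates of $r$.

**Supersample Setting**

Draw $n$ pairs $\tilde S_s=(Z_{i,0},Z_{i,1})_{i\le n}$ and an independent uniform $\tilde U\in\{0,1\}^n$. Train $W$ on $S_s=(Z_{i,\tilde U_i})_i$, and test it on $\bar S_s=(Z_{i,1-\tilde U_i})_i$. Write

$$
L_{i,j}=\ell(W,Z_{i,j}),\quad \Delta L_i=L_{i,1}-L_{i,0},\quad
\tilde R^W=(L_{i,0},L_{i,1})_{i\le n},\quad \tilde R^W_\Delta=(\Delta L_i)_{i\le n}.
$$

The validation error is $\Delta(W,\tilde S_s,\tilde U)=\frac1n\sum_i(-1)^{\tilde U_i}\Delta L_i$. We also use

$$
D=\frac1n\sum_{i=1}^n|\Delta L_i|,\qquad
Q=\sqrt{\frac2n\sum_{i=1}^n(\Delta L_i)^2},\qquad
B=\max_{i,j}L_{i,j}.
$$

The triangle inequality gives $|\Delta(W,\tilde S_s,\tilde U)|\le D$.

## 3 Main Theorems

The theorems are numbered as in Dong et al. (2024). Each is a chain of inequalities whose **last member is their bound, with their constants**. The preceding member is the bound that our proof gives. Appendices A–C contain the complete proofs.

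### 3.1 Data-Independent Bounds

The first two bounds involve the dimension $m$ and sensitivity $c^w$ of certain nuisance variables. We use only that these numbers are nonnegative. Let $0<\gamma\le\sqrt n$, which is the range in which the original expressions are defined, and put

$$
\Gamma(q,x)=2b^w\sqrt{2q}\,\sqrt{\frac{x+c^w\sqrt{\frac m2\log\frac{\sqrt n}{\gamma}}+\log\frac{2q}\delta}{n}}
+\frac1{\sqrt n}\left(\gamma b^w+\frac{B^{w,S}\sqrt{\gamma q}}{n^{1/4}}\sqrt{2\log\frac{2q}\delta}\right).
$$

**Theorem 1.** *For every fixed $w$, with probability at least $1-\delta$,*

$$
\Delta(w,S)\le b^w\sqrt{\frac{2\log(1/\delta)}n}\le\Gamma\big(1,H(L^w)\big).
$$

**Theorem 2.** *For every fixed $w$, with probability at least $1-\delta$,*

$$
\Delta(w,S)\le b^w\sqrt{\frac{2\log(1/\delta)}n}\le\Gamma\big(|\mathcal Y|,H(L^w|Y)\big).
$$

The first inequality is a weak form of that of Hoeffding (1963). Thus, for a fixed hypothesis, the entropy terms can be omitted.

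### 3.2 Data-Dependent Bounds

From now on $W$ depends on the training set. Probabilities refer to the joint draw of the samples, the split and the hypothesis.

**Theorem 3.** *Let $\lambda\in(0,1)$ and $h=h_{\lambda,\delta}(R^W)$. Suppose that, for each fixed value $r$ of $R^W$, the variable $g(r,U)$ is $\Sigma_r$-subgaussian. With probability at least $1-\delta$,*

$$
\Delta(W,\tilde S_l,U)\le\Sigma_{R^W}\sqrt{2h}\le\sqrt2\,\Sigma_{R^W}\sqrt{h+\log(2/\delta)}.
$$

**Theorem 4.** *Let $\lambda\in(0,1)$ and $h=h_{\lambda,\delta}(\tilde R^W_\Delta)$. With probability at least $1-\delta$,*

$$
|\Delta(W,\tilde S_s,\tilde U)|\le D\le Q\sqrt{\frac{h}{2n\log2}}\le Q\sqrt{\frac{h+\log(2/\delta)}n}.
$$

The idea behind Theorem 4 and the fast-rate bounds is to study

$$
K=\#\{i:L_{i,0}\ne L_{i,1}\}.
$$

Once the training and test losses are given, independent fair coins decide their order within each pair. A loss table with $k$ unequal pairs therefore has probability at most $2^{-k}$. This forces $K\le h/\log2$ with probability at least $1-\delta$. It remains to observe that $D$ has only $K$ nonzero summands.

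#### 3.2.1 Fast-Rate Bounds

For $\kappa>0$ and $\gamma\in(0,1)$, the original fast-rate bounds use

$$
\eta=\frac{\gamma\log2}{2\kappa},\qquad
C(x)=-\frac{\log(2-e^{2\eta x})}{2\eta x}-1\quad(0<x\le\kappa),
$$

with $C(0)=0$ by continuity. Our proof needs only that $C\ge0$.

**Theorem 5.** *Let $\lambda\in(0,1)$ and $h=h_{\lambda,\delta}(\tilde R^W)$. With probability at least $1-\delta$, simultaneously for all $\gamma\in(0,1)$ and $\kappa\ge B$,*

$$
|\Delta(W,\tilde S_s,\tilde U)|\le D\le\frac{Bh}{n\log2}
\le\frac1n\sum_{i=1}^nC_iL_{i,\tilde U_i}+\frac{2\kappa}{\gamma\log2}\cdot\frac{h+\log(4/\delta)}n,
$$

*where $C_i=C(\max_jL_{i,j})$. If $\kappa=0$, all losses vanish and every member is read as zero.*

To handle large losses, Dong et al. (2024) split $\ell$ into $\ell^\kappa=\min(\ell,\kappa)$ and $\ell^{-\kappa}=\max(\ell-\kappa,0)$. A superscript $\kappa$ or $-\kappa$ on any quantity means that it is evaluated with that part of the loss, for the same hypothesis $W$.

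**Theorem 6.** *Fix $\kappa>0$ and $\gamma,\lambda_1,\lambda_2\in(0,1)$. Let $h_1=h_{\lambda_1,\delta/2}(\tilde R^{W,\kappa})$ and $h_2=h_{\lambda_2,\delta/2}(\tilde R_\Delta^{W,-\kappa})$. With probability at least $1-\delta$,*

$$
\begin{aligned}
|\Delta(W,\tilde S_s,\tilde U)|\le D
&\le\frac{\kappa h_1}{n\log2}+Q^{-\kappa}\sqrt{\frac{h_2}{2n\log2}}\\
&\le\frac1n\sum_{i=1}^nC_iL^\kappa_{i,\tilde U_i}
+\frac{2\kappa}{\gamma\log2}\cdot\frac{h_1+\log(8/\delta)}n
+Q^{-\kappa}\sqrt{\frac{h_2+\log(4/\delta)}n},
\end{aligned}
$$

*where $C_i=C(\max_jL^\kappa_{i,j})$.*

In both theorems the weighted training risk can be omitted, whether or not the algorithm interpolates.

## 4 Exact Examples

### 4.1 A Memorizing Algorithm

Let the samples be uniform on $[0,1]$, let $W$ be the set of training points, and let $\ell(w,z)=\mathbf 1\{z\notin w\}$. Almost surely, the validation error is $1$, $B=1$ and $Q=\sqrt2$. Both $\tilde R^W$ and $\tilde R^W_\Delta$ are uniform on $2^n$ values, so their Rényi entropies equal $n\log2$. Our bounds in Theorems 4 and 5 become, respectively,

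$$
\sqrt{1+\varepsilon_n}\quad\text{and}\quad1+\varepsilon_n,
\qquad\text{where }\varepsilon_n=\frac{\log(1/\delta)}{\lambda n\log2}\to0.
$$

Hence neither remains valid after multiplication by a constant smaller than one. For comparison, the original bounds tend to $\sqrt{2\log2}$ and, with $\kappa=1$, to $2/\gamma$.

### 4.2 A Constant Algorithm

Suppose that $W$ is fixed and its losses are fair Bernoulli variables. The validation error tends to $0$ in probability, whereas $D$ tends to $1/2$. Since the bounds in Theorems 4–6 also bound $D$, they cannot tend to zero here. They do not benefit from cancellation between pairs, which explains why concentration is unnecessary for proving them.

## 5 Related Works

The **loss entropy bounds** and the splitting of the loss in Theorem 6 are due to Dong et al. (2024), who build on the typical-subset analysis of Kawaguchi et al. (2023). We use none of their lemmas.

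**Change-of-measure inequalities** give the closest alternative proofs. Lemma 2 is an elementary entropy version of the Sibson-information bound of Esposito et al. (2021, Corollary 1), which Liu et al. (2026) rederive by data processing. We claim no novelty for that lemma, or for the Chernoff and Hoeffding arguments in Appendices A and B. Appendix D shows the additional estimates needed to prove Theorems 4–6 by this route.

The principle of **one bit per test error** is known for interpolating algorithms. Steinke & Zakynthinou (2020) obtain the constant $1/\log2$ in expectation when the training loss is zero. For consistent classifiers, Haghifam et al. (2021, Appendix G) compute the entropy of a loss pair as the binary entropy of the risk plus $\log2$ times the risk. In the same regime, Wang & Mao (2023, Theorem 3.3) identify the risk with $\sum_iI(\Delta L_i;\tilde U_i)/(n\log2)$. These are the nearest antecedents of Lemma 3, which holds with high probability, for general losses and without interpolation.

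The **symmetry under swapping paired samples** is classical in learning theory (Vapnik & Chervonenkis, 1971), and discarding tied pairs is familiar from the sign test. Yueksel (2026) observes that, for certain convex problems, Cauchy–Schwarz alone bounds the expected gap to the same order as rescaled loss-difference information bounds. To our knowledge, the deduction of Theorems 4–6 from the number of unequal pairs is new.

## 6 Conclusion

The supersample bounds of Dong et al. (2024) follow from one fact: each unequal loss pair contributes a bit of entropy. This gives a common proof of the square-root and fast-rate bounds, with optimal leading constants and no training-risk term. Their fixed-hypothesis and leave-one-out bounds follow from short classical arguments.

## References

- Y. Dong, T. Gong, H. Chen, S. Yu and C. Li. Rethinking information-theoretic generalization: Loss entropy induced PAC bounds. *ICLR*, 2024.
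- A. R. Esposito, M. Gastpar and I. Issa. Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. *IEEE Transactions on Information Theory*, 2021. arXiv:1912.01439.
- M. Haghifam, G. K. Dziugaite, S. Moran and D. M. Roy. Towards a unified information-theoretic framework for generalization. *NeurIPS*, 2021. arXiv:2111.05275.
- F. Hellström and G. Durisi. A new family of generalization bounds using samplewise evaluated CMI. *NeurIPS*, 2022.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- K. Kawaguchi, Z. Deng, X. Ji and J. Huang. How does information bottleneck help deep learning? *ICML*, 2023.
- Y. Liu, Y. Fan and D. Gündüz. Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities. arXiv:2602.07999, 2026.
- T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020. arXiv:2001.09122.
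- V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.
- Z. Wang and Y. Mao. Tighter information-theoretic generalization bounds from supersamples. *ICML*, 2023. arXiv:2302.02432.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- H. Yueksel. An accuracy–information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.

# Appendix

## A Prerequisite Definitions and Lemmas

**Definition 1.** *A centered random variable $X$ is $\sigma$-subgaussian if $\mathbb Ee^{tX}\le e^{t^2\sigma^2/2}$ for every real $t$.*

The first lemma is needed for Theorems 1–3 but not for Theorems 4–6.

**Lemma 1.** *If $X$ is centered and $\sigma$-subgaussian, then $\mathbb P(X>\sigma\sqrt{2h})\le e^{-h}$ for every $h>0$.*

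*Proof.* If $\sigma>0$, Markov's inequality for $e^{tX}$ with $t=\sqrt{2h}/\sigma$ gives the bound $e^{h-2h}$. If $\sigma=0$, letting $t\to\infty$ in $\mathbb Ee^{tX}\le1$ shows that $X\le0$ almost surely. $\square$

**Lemma 2.** *Let $h=h_{\lambda,\delta}(R)$. If an event $E$ satisfies $\mathbb P(E\cap\{R=r\})\le e^{-h}$ for every $r$, then $\mathbb P(E)\le\delta$.*

*Proof.* Since $\min(a,b)\le a^{1-\lambda}b^\lambda$ for $a,b\ge0$,

$$
\mathbb P(E)\le\sum_r\min\big(p(r),e^{-h}\big)\le e^{-\lambda h}\sum_rp(r)^{1-\lambda}=\delta.\qquad\square
$$

## B Proof of Theorems 1 and 2

We may assume $0<b^w<\infty$, as the other cases are trivial. The variables $X_i=(\mathbb EL^w-\ell(w,Z_i))/b^w$ are independent, centered, and lie in $[-1,1]$. Convexity gives $e^{tX_i}\le\cosh t+X_i\sinh t$, so

$$
\mathbb Ee^{tX_i}\le\cosh t\le e^{t^2/2}.
$$

Thus $\Delta(w,S)=\frac{b^w}n\sum_iX_i$ is $b^w/\sqrt n$-subgaussian. Lemma 1 with $h=\log(1/\delta)$ proves the first inequality of both theorems. For $q\ge1$ and $x\ge0$, dropping nonnegative terms gives $\Gamma(q,x)\ge2b^w\sqrt{2\log(2/\delta)/n}$, which proves the second. $\square$

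## C Proof of Data-Dependent Bounds

### C.1 Counting the Unequal Pairs

**Lemma 3.** *Let $R$ be either $\tilde R^W$ or $\tilde R^W_\Delta$, and let $h=h_{\lambda,\delta}(R)$. With probability at least $1-\delta$, the number $K$ of nonzero differences $\Delta L_i$ is at most $h/\log2$.*

*Proof.* Given any value of $\tilde U$, the sets $S_s$ and $\bar S_s$ consist of $2n$ i.i.d. samples from $\mu$, independent of the seed. Hence $(S_s,\bar S_s,W)$ is independent of $\tilde U$. So is the vector $T$ of test-minus-training differences $T_i=L_{i,1-\tilde U_i}-L_{i,\tilde U_i}$, which is a function of this triple.

A value $r$ of $R$ specifies the values $d_1,\dots,d_n$ of the differences $\Delta L_i$. Let $k(r)$ be the number of nonzero $d_i$. The event $R=r$ requires $(-1)^{\tilde U_i}T_i=d_i$ for every $i$. Given $T$, this allows at most one value of $\tilde U_i$ whenever $d_i\ne0$. Therefore

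$$
\mathbb P(R=r)\le2^{-k(r)}.
$$

Let $E=\{K>h/\log2\}$. Since $K=k(R)$, the event $E\cap\{R=r\}$ is either empty or has probability at most $2^{-k(r)}<e^{-h}$. Lemma 2 gives $\mathbb P(E)\le\delta$. $\square$

### C.2 Completing the Proof

*Proof of Theorem 3.* Let $E=\{g(R^W,U)>\Sigma_{R^W}\sqrt{2h}\}$. For fixed $r$, the variable $g(r,U)$ is centered because $U$ is uniform. Inclusion of events and Lemma 1 give

$$
\mathbb P(E\cap\{R^W=r\})\le\mathbb P\big(g(r,U)>\Sigma_r\sqrt{2h}\big)\le e^{-h}.
$$

Lemma 2 gives $\mathbb P(E)\le\delta$. The last inequality of the theorem holds because $\log(2/\delta)>0$. $\square$

*Proof of Theorem 4.* Apply Cauchy–Schwarz to the $K$ nonzero differences, and then Lemma 3 with $R=\tilde R^W_\Delta$. With probability at least $1-\delta$,

$$
D\le\frac1n\sqrt{K\sum_i(\Delta L_i)^2}=Q\sqrt{\frac K{2n}}\le Q\sqrt{\frac h{2n\log2}}.
$$

The last inequality of the theorem holds because $2\log2>1$. $\square$

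### C.3 Fast-Rate Generalization Bounds

*Proof of Theorem 5.* All losses lie in $[0,B]$, so $|\Delta L_i|\le B$. By Lemma 3 with $R=\tilde R^W$, with probability at least $1-\delta$,

$$
D\le\frac{BK}n\le\frac{Bh}{n\log2}.
$$

This event involves neither $\kappa$ nor $\gamma$. Since $B\le\kappa\le2\kappa/\gamma$, the last inequality of the theorem follows once $C\ge0$. For $y=2\eta x\in(0,\log2)$, we have $0<2-e^y\le e^{-y}$. Thus $-\log(2-e^y)\ge y$, which says that $C(x)\ge0$. $\square$

*Proof of Theorem 6.* The preceding proofs assume no relation between the loss and the learning algorithm. We may therefore apply Theorem 5 to $\ell^\kappa$, whose values are at most $\kappa$, and Theorem 4 to $\ell^{-\kappa}$, each with $\delta/2$ in place of $\delta$. Both conclusions hold with probability at least $1-\delta$. Add them and use $D\le D^\kappa+D^{-\kappa}$, which follows from $\ell=\ell^\kappa+\ell^{-\kappa}$. $\square$

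## D Further Discussions

The proofs of Theorems 1–6 are now complete. For comparison, we give the change-of-measure route to the original supersample bounds. It needs two concentration estimates and does not bound $D$. In exchange, it uses only that $\tilde U$ is uniform, so it also covers procedures outside the learning setting that may inspect the test samples.

**Square-root bound.** For a fixed vector $r$, the inequality $\cosh t\le e^{t^2/2}$ shows that $\frac1n\sum_i(-1)^{\tilde U_i}r_i$ is $\|r\|_2/n$-subgaussian. The proof of Theorem 3, with $R=\tilde R^W_\Delta$, then gives $\Delta(W,\tilde S_s,\tilde U)\le Q\sqrt{h/n}$ with probability at least $1-\delta$.

**Fast-rate bounds.** Fix $\kappa>0$ and $\gamma\in(0,1)$. For a fixed table $r$ with entries in $[0,\kappa]$, put

$$
F(r,u)=\sum_i\big(r_{i,1-u_i}-(1+C_i)r_{i,u_i}\big),\qquad C_i=C(\max_jr_{i,j}).
$$

The expectation $\mathbb Ee^{2\eta F(r,\tilde U)}$ factors over pairs, and a pair of zeros contributes $1$. Any other pair has entries $M$ and $sM$, with $M>0$ and $s\in[0,1]$. Set $a=e^{2\eta M}-1\in(0,1)$, so that $e^{-2\eta(1+C_i)M}=1-a$. Since $(1\pm a)^s\le1\pm sa$, this pair contributes

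$$
\tfrac12\big[(1+a)(1-a)^s+(1+a)^s(1-a)\big]\le1-sa^2\le1.
$$

With $h=h_{\lambda,\delta}(\tilde R^W)$, Markov's inequality gives $\mathbb P(F(r,\tilde U)>h/(2\eta))\le e^{-h}$. By Lemma 2, the event $\{B\le\kappa,\ F(\tilde R^W,\tilde U)>h/(2\eta)\}$ has probability at most $\delta$. Outside this event, $B\le\kappa$ implies

$$
\Delta(W,\tilde S_s,\tilde U)\le\frac1n\sum_iC_iL_{i,\tilde U_i}+\frac{h}{2\eta n},
$$

which is at most the original bound in Theorem 5. Splitting the loss as in Appendix C.3 gives the original bound in Theorem 6.
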